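\documentclass[10pt]{article}
\usepackage[a4paper,left=35mm,right=35mm,top=34mm,bottom=34mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\def\R{\mathbb{R}}
\def\dx{\,\mathrm{d}x}
\def\Ar{\mathcal{A}}
\def\Hs{\mathcal{H}}
\def\GD{\Gamma_{\mathrm{Dir}}}
\def\ez{\mathbf{e}_z}
\DeclareMathOperator{\dv}{div}

\title{On the existence and partial regularity of optimal roofs\\ without overhangs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We minimize the compliance of a roof in three-dimensional linear elasticity. Its upper face is a graph that varies between a fixed supporting shell and a given upper bound, and it carries a snow load proportional to its area. Material has a fixed price, and ballast may be added. We impose no cone condition, no uniformity condition and no perimeter penalty. We show that an optimal roof exists, with an upper face of bounded variation. The region where this face sags and touches neither bound is open up to a Lebesgue null set. Over this open set the face is $C^\infty$, its boundary measure is the Hausdorff measure, and the snow acts as a surface tension proportional to the sag. If the snow is replaced by a perimeter penalty, the same regularity holds without the sagging condition.
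\end{abstract}

\section{Introduction}

Optimal elastic shapes often fail to exist, because a design can be improved by making it finer. For plates of variable thickness the improvement takes the form of ever more numerous ribs~\cite{CO}. The usual remedies are to penalize the perimeter or to admit only domains with a uniform geometric property, such as the cone property of Chenais~\cite{Chenais}. In the second case the optimal shape depends on constants that have no mechanical meaning, and its known regularity is the regularity that was assumed.

Hinz, Magoul\`es, Rozanova-Pierrat, Rynkovskaya and Teplyaev~\cite{HMRRT} study the case where a load acts on the moving boundary, with a roof under snow as their main example. They obtain optimal shapes in classes of Lipschitz domains and in classes of uniform domains whose boundaries may be fractal. The load is distributed according to a boundary measure which is itself an unknown, since a limit of surface measures can exceed the surface measure of the limit. Their work raises three questions. Are the uniform geometric constraints needed? Is an optimal roof fractal or smooth? Where is the optimal measure the Hausdorff measure?

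We address these questions for roofs without overhangs that are built on a fixed supporting shell. Snow distributed by area penalizes area, and this already gives an optimal roof, Theorem~\ref{Th:exist}. The price of a surface element is, however, not a datum. It is twice the snow load times the downward displacement of that element, and a priori this displacement is only a square integrable function. Our main result, Theorem~\ref{Th:reg}, shows that this self-generated surface tension suffices for regularity. Near almost every point of the plan at which the roof sags and is free to move in both directions, it is a $C^\infty$ surface, the optimal measure is its Hausdorff measure, and a prescribed mean curvature equation holds. The theorem also covers the classical perimeter penalty, for which no sagging is required, Corollary~\ref{C:cases}.

To our knowledge, this is the first regularity theorem for compliance-minimizing boundaries between solid and void in three-dimensional elasticity. For two materials of positive stiffness with a perimeter penalty there is a well-developed theory~\cite{AB,Lin,FJ}, which includes elasticity~\cite{AR}. It rests on ellipticity on both sides of the interface. For void, Chambolle and Larsen~\cite{CL} proved smoothness in the plane, for scalar problems and for the energy $|\nabla u|^2$. Existence for design-dependent pressure loads with a perimeter penalty is due to Bourdin and Chambolle~\cite{BC}. Graphs with surface energy also describe strained films, where the elastic energy enters with the opposite sign; see~\cite{FFLM} for regularity in the plane and~\cite{CF} for existence in space.

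Our proof is an excess decay argument of De Giorgi type, in the form developed for functions of bounded variation in~\cite{AG}. The comparison with a solution of the linearized equation on a well-chosen ball is as in~\cite{GK}. The difficulty here is that the optimal domain has no Korn inequality, no trace theorem and no density bounds, while every change of its shape changes its load. We use the fact that a function of bounded variation in the plane is bounded on almost every circle. Above such a circle all forces can be handed over to a Lipschitz box. We rebuild the roof inside the box and send the difference in weight down to the supports. The work of this difference produces the surface tension, which we follow through the scales by the Korn--Poincar\'e inequality of~\cite{CCF,CCS}.

The answers are partial in the following respects. We prove no regularity on vertical faces, on the set where the roof touches a bound, or on the set where the surface tension vanishes. The thickness varies, whereas the roofs in~\cite{HMRRT} have parallel faces, and volume is priced instead of prescribed. Our designs may contain ballast, and we do not claim that their minimum equals the infimum over Lipschitz roofs.

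Section~\ref{S:not} fixes the notation, and Section~\ref{S:var} defines the elasticity problem on rough roofs. Section~\ref{S:opt} contains the existence theorem and the statement of the regularity theorem. The decay estimate is proved in Section~\ref{S:decay} and the regularity theorem in Section~\ref{S:proof}. Appendix~\ref{App} constructs a smooth majorant on a circle.

\section{Some notation}\label{S:not}

Points of $\R^3$ are written $(x,z)$ with $x\in\R^2$, and $\ez=(0,0,1)$. By $B(x,r)$ we denote open discs in $\R^2$, with $B_r=B(0,r)$. We write $|S|$ for the Lebesgue measure of $S$ and $\Hs^k$ for the Hausdorff measures. The strain of a vector field $\theta$ is $e(\theta)=\frac12(\nabla\theta+(\nabla\theta)^t)$. A \emph{rigid motion} is an affine field with zero strain. Its third component is an affine function of $x$ alone. Hooke's law is a constant, symmetric, positive definite linear map $A$ on the symmetric $3\times3$ matrices, possibly anisotropic.

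We set $\Phi(p)=\sqrt{1+|p|^2}$ and $E=\Phi-1$. Then
\begin{equation}\label{E:E}
\begin{gathered}
E(p)\le |p|^2,\qquad E(p+p')\le 2E(p)+2E(p'),\\
|p|\le 1+E(p),\qquad |p|\le E(p)+\sqrt{2E(p)},
\end{gathered}
\end{equation}
and for $|p'|\le M+1$, with $C=C(M)$,
\begin{equation}\label{E:convex}
C^{-1}E(p-p')\le\Phi(p)-\Phi(p')-\nabla\Phi(p')\cdot(p-p')\le CE(p-p').
\end{equation}
Convex functions of measures are understood as in~\cite{AFP}, for instance $E(Dv)=E(\nabla v)\dx+|D^sv|$ for $v\in BV$. Truncating $v$ does not increase this measure.

For $\varphi\in BV(\omega)$, $\omega\subset\R^2$ open, let $\Ar_\varphi$ be the perimeter measure of $\{z<\varphi(x)\}$ in $\omega\times\R$. This is $\Hs^2$ on the graph, vertical parts included. Its projection to $\omega$ is $\Phi(D\varphi)$, see~\cite[Chapter~14]{Giusti}.

We repeatedly use the following elementary fact. If a subset $S$ of a disc $B$ has $|S|\ge c|B|$, then
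\begin{equation}\label{E:affine}
\sup_B\ell^2\le \frac{C(c)}{|S|}\int_S\ell^2\dx\quad\text{for all affine functions }\ell.
\end{equation}

\section{Variational formulation and well-posedness}\label{S:var}

Let $\omega\subset\R^2$ be a bounded Lipschitz domain, the plan of the roof, and let $a<b<c$ be Lipschitz functions on $\overline\omega$. The fixed shell, the largest admissible roof and the design layer are
\begin{gather*}
D_0=\{x\in\omega,\ a<z<b\},\qquad D=\{x\in\omega,\ a<z<c\},\\
K=\{x\in\overline\omega,\ b\le z\le c\}.
\end{gather*}
The shell is clamped on a compact set $\GD\subset\partial D_0\setminus K$ with $\Hs^2(\GD)>0$. The body force $\mathbf f\in L^\infty(D)^3$ is arbitrary in $D_0$ and equals the weight $-\rho_0\ez$ in $K$, where $\rho_0\ge0$. The snow load per unit area is a constant $g\ge0$.

A \emph{loaded roof} is a pair $(\varphi,\mu)$, where $\varphi\in BV(\omega)$, $b\le\varphi\le c$, and $\mu$ is a finite Borel measure on $K$ with $\mu\ge\Ar_\varphi$. We write
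\[
\Omega=\{x\in\omega,\ a<z<\varphi\},\qquad m=\mu-\Ar_\varphi,
\]
and call $m$ the \emph{ballast}. As in~\cite[Theorem~4]{HMRRT}, it accounts for area that disappears in a limit. For smooth $\varphi$ and $m=0$ the displacement solves
\begin{equation}\label{E:system}
\begin{cases}
-\dv Ae(u)=\mathbf f&\text{in }\Omega,\\
u=0&\text{on }\GD,\\
Ae(u)n=-g\ez&\text{on the graph of }\varphi,
\end{cases}
\end{equation}
with zero traction on the rest of the boundary.

Let $\mathcal T$ be the space of $\theta\in W^{1,2}(D)^3$ that have zero trace on $\GD$ and are Lipschitz near $K$. A symmetric matrix field $\sigma\in L^2(\Omega)$, extended by zero, is an \emph{admissible stress} for $(\varphi,\mu)$ if
\begin{equation}\label{E:equil}
\int_\Omega\sigma:e(\theta)=\mathcal L(\theta):=\int_\Omega\mathbf f\cdot\theta-g\int\theta_3\,d\mu,\qquad\theta\in\mathcal T.
\end{equation}

\begin{proposition}\label{P:well}
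A loaded roof has an admissible stress if and only if its compliance
\begin{equation}\label{E:compl}
\sup_{\theta\in\mathcal T}\Big(2\mathcal L(\theta)-\int_\Omega Ae(\theta):e(\theta)\Big)
\end{equation}
is finite. In this case a unique admissible stress $\sigma$ minimizes $\int A^{-1}\sigma:\sigma$. The minimum equals \eqref{E:compl}, and there are $\theta^j\in\mathcal T$ with $e(\theta^j)\to A^{-1}\sigma$ in $L^2(\Omega)$.
\end{proposition}

\begin{proof}
Give the symmetric $L^2(\Omega)$ fields the inner product $\int A\xi:\xi'$, and let $X$ be the closure of $e(\mathcal T)$. The supremum is finite exactly when $e(\theta)\mapsto\mathcal L(\theta)$ defines a bounded functional on $X$, and it is then the squared norm of this functional. A stress $\sigma$ is admissible exactly when the orthogonal projection of $A^{-1}\sigma$ onto $X$ represents the functional. The norm is least when $A^{-1}\sigma\in X$.
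\end{proof}

\begin{remark}
If $\varphi$ is Lipschitz and $m=0$, then $\mathcal T$ is dense among the $W^{1,2}(\Omega)$ fields that vanish on $\GD$. So $\sigma=Ae(u)$ for the weak solution $u$ of \eqref{E:system}, and \eqref{E:compl} is the compliance considered in~\cite{HMRRT}.
\end{remark}

The vertical displacement makes sense on every roof of finite compliance. By Korn's inequality in $D_0$, the fields $\theta^j$ converge in $W^{1,2}(D_0)^3$ to a field $u$ that does not depend on the sequence. For almost every $x$ and $b(x)\le z\le\varphi(x)$ we define
\begin{equation}\label{E:sag}
u_3(x,z)=u_3(x,b(x))+\int_{b(x)}^z(A^{-1}\sigma)_{33}(x,z')\,dz',\qquad s(x)=-u_3(x,\varphi(x)).
\end{equation}
Then $\sup_{b\le z\le\varphi}|\theta^j_3-u_3|\to0$ in $L^2(\omega)$. We call $s\in L^2(\omega)$ the \emph{sag}. The next lemma carries vertical forces down to the supports.

\begin{lemma}\label{L:transfer}
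Let $\sigma$ be as in Proposition~\ref{P:well}, let $p\in L^2(\omega)$, and let $\zeta$ be measurable with $b\le\zeta\le\varphi$ on $\{p\ne0\}$. There is a symmetric field $\tau$, vanishing outside $D_0\cup\{p\neq0,\ b<z<\zeta\}$, such that $\|\tau\|_{L^2}\le C\|p\|_{L^2}$ and
\[
\int\tau:e(\theta)=\int p\,\theta_3(x,\zeta)\dx\quad(\theta\in\mathcal T),\qquad
\int A^{-1}\sigma:\tau=\int p\,u_3(x,\zeta)\dx .
\]
The constant depends only on $D_0$, $D$ and $\GD$.
\end{lemma}

\begin{proof}
Put $\tau=p\,\ez\otimes\ez$ for $b<z<\zeta$. The remaining functional $\int p\,\theta_3(x,b)\dx$ is bounded by $C\|p\|_{L^2}\|e(\theta)\|_{L^2(D_0)}$, by the trace and Korn inequalities. It is therefore represented by a field in $D_0$. The second identity follows from the first with $\theta=\theta^j$.
\end{proof}

\section{Optimal roofs without geometric constraints}\label{S:opt}

A \emph{design} is a triple $(\varphi,\mu,\sigma)$ consisting of a loaded roof and an admissible stress. Given $\Lambda\in\R$ and $\kappa\ge0$ we minimize
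\begin{equation}\label{E:J}
J(\varphi,\mu,\sigma)=\int_\Omega A^{-1}\sigma:\sigma+\Lambda|\Omega|+\kappa\,\mu(K).
\end{equation}
The case $\kappa=0<g$ is the roof under snow with no penalty on area. In the case $g=0<\kappa$ ballast is useless, and \eqref{E:J} is compliance with a perimeter penalty. The stress of an optimal design is the one from Proposition~\ref{P:well}, so its sag is defined. We call
\[
w=\kappa+2gs
\]
its \emph{surface tension}.

\begin{theorem}\label{Th:exist}
If $g+\kappa>0$, then $J$ attains its minimum over all designs. Every optimal design has $w\ge0$ almost everywhere in $\omega$.
\end{theorem}

\begin{proof}
The pair $(b,\Ar_b)$ has finite compliance, so designs exist. Test \eqref{E:equil} with a field equal to $-\ez$ near $K$ and to zero near $\GD$. This gives
\begin{equation}\label{E:coercive}
g\,\mu(K)\le C(1+\|\sigma\|_{L^2}).
\end{equation}
Along a minimizing sequence $\|\sigma_j\|_{L^2}$ and $(g+\kappa)\mu_j(K)$ are therefore bounded, and $|D\varphi_j|(\omega)\le\mu_j(K)$. For a subsequence, $\varphi_j\to\varphi$ in $L^1$, $\mu_j\to\mu$ weakly$^*$ and $\sigma_j\to\sigma$ weakly in $L^2$. The characteristic functions of the roofs converge in $L^2$. Hence $\sigma$ vanishes outside $\Omega$ and \eqref{E:equil} passes to the limit. Lower semicontinuity of the perimeter gives $\mu\ge\Ar_\varphi$. Since $J$ is lower semicontinuous, the limit is optimal.

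Let $p\ge0$ be bounded and $t>0$. Add ballast with plan density $tp$ at the points $(x,\varphi(x))$. With $\tau$ from Lemma~\ref{L:transfer} for $\zeta=\varphi$, the stress $\sigma-tg\tau$ is admissible. The derivative of $J$ at $t=0$ is $\int pw\dx$, and it must be nonnegative.
\end{proof}

Our main result is the following.

\begin{theorem}\label{Th:reg}
Let $g+\kappa>0$ and let $(\varphi,\mu,\sigma)$ be an optimal design. The set
\[
\{x\in\omega\ |\ b(x)<\varphi(x)<c(x),\ w(x)>0\}
\]
differs by a Lebesgue null set from an open set $\omega_{\mathrm{reg}}$ with the following properties.
\begin{enumerate}
\item[(i)] The function $\varphi$ has a representative in $C^\infty(\omega_{\mathrm{reg}})$.
\item[(ii)] In a neighbourhood of the graph over $\omega_{\mathrm{reg}}$, the measure $\mu$ is $\Hs^2$ on the graph. There $\sigma=Ae(u)$, where $u$ is $C^\infty$ up to the graph and satisfies the first and third equations of \eqref{E:system}.
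\item[(iii)] In $\omega_{\mathrm{reg}}$, with $u$ and its derivatives evaluated on the graph,
\begin{equation}\label{E:EL}
-\dv\frac{w\nabla\varphi}{\sqrt{1+|\nabla\varphi|^2}}
=Ae(u):e(u)+2\rho_0u_3+2g\sqrt{1+|\nabla\varphi|^2}\,\partial_zu_3-\Lambda .
\end{equation}
\end{enumerate}
\end{theorem}

The two theorems combine as follows.

\begin{corollary}\label{C:cases}
Let $(\varphi,\mu,\sigma)$ be an optimal design.
\begin{enumerate}
\item[(i)] Suppose $\kappa=0<g$. At almost every $x$ with $b(x)<\varphi(x)<c(x)$, either the upper face has no vertical displacement, or it sags and is $C^\infty$ near $x$.
\item[(ii)] Suppose $g=0<\kappa$. Then $\varphi$ is $C^\infty$ near almost every $x$ with $b(x)<\varphi(x)<c(x)$.
\end{enumerate}
\end{corollary}

\begin{remark}
By \eqref{E:coercive} the compliance under snow grows at least quadratically with the area. It therefore diverges along Lipschitz approximations of any fractal face of infinite perimeter. Finite area alone would still allow dense spikes, pits and ribs. Theorem~\ref{Th:reg} excludes these on the free sagging part.
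\end{remark}

\section{Decay of the excess}\label{S:decay}

We fix an optimal design. For a disc $B=B(x_0,r)\subset\omega$ and an affine function $L$ let
\[
v=\max(\varphi-L,-r),\qquad Z(x_0,r,L)=\{x\in B,\ z>L(x)-r\},
\]
and define the \emph{excess}
\[
Y(x_0,r,L)=r^{1/4}+\frac1{r^4}\int_Bv^2\dx+\frac1{r^2}\int_BE(Dv)+\frac1{r^2}\int_Z|\sigma|^2 .
\]
Spikes are counted with their full height, but pits only to depth $r$. We have no information on the surface tension further down.

Given $M\ge1$, we call $(x_0,r,L)$ an \emph{$M$-triple} if
\[
r\le1/M,\qquad|\nabla L|\le M,\qquad b+1/M\le L\le c-1/M\ \text{ on }B .
\]
Constants $C$, and those implied by $O(\cdot)$, depend only on $M$ and the data.

We work in normalized variables. Move $(x_0,L(x_0))$ to the origin, divide lengths by $r$, multiply stresses by $r^{1/2}$, and divide $\mu$ and $J$ by $r^2$. The values of $u_3$ and $s$ are not changed. Then $L=q\cdot x$ with $|q|\le M$, the price of volume is $r\Lambda$, and
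\[
Y=r^{1/4}+\int_{B_1}v^2\dx+\int_{B_1}E(Dv)+\int_Z|\sigma|^2 .
\]
For Lipschitz $\theta$ supported in $Z$, equation \eqref{E:equil} reads
\begin{equation}\label{E:local}
\int\sigma:e(\theta)=-r^{1/2}\int\theta_3\,d\nu,\qquad \nu=g\mu+r\rho_0\mathbf 1_\Omega\dx\,dz .
\end{equation}
Lemma~\ref{L:transfer} keeps its form and its constant, except that the right side of its first identity is multiplied by $r^{1/2}$.

We record three consequences of the definition. We have $|\{|v|>\frac14\}|\le16Y$. By \eqref{E:E}, the function $\tilde v=\min(v+\frac14,0)$ thus satisfies $|D\tilde v|(B_1)\le CY$. For small $Y$ it vanishes on half of $B_1$, and the Sobolev--Poincar\'e inequality gives $\|\tilde v\|_{L^2}\le CY$. Hence, for any value of $Y$,
\begin{equation}\label{E:pits}
|\{v\le-\tfrac12\}|\le CY^2 .
\end{equation}
Next, in $Q=\{|x|<1,\ -1<z-q\cdot x<-\frac12\}$ the roof coincides with the subgraph of $q\cdot x-\frac14+\tilde v$. So
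\begin{equation}\label{E:areaQ}
\Ar_\varphi(Q)\le\Phi(q)|\{\tilde v\ne0\}|+|D\tilde v|(B_1)\le CY .
\end{equation}
Finally, by \eqref{E:sag} and Chebyshev's inequality there is $N\subset B_1$ with $|N|\le CY$ such that
\begin{equation}\label{E:columns}
|v(x)|\le\tfrac14,\quad |u_3(x,z)+s(x)|\le\tfrac12r^{1/2}\qquad\text{if }x\in B_1\setminus N,\ q\cdot x-1<z<\varphi(x).
\end{equation}

The next lemma uses a special case of the Korn--Poincar\'e inequality for functions with a small jump set~\cite{CCF,CCS}. \emph{If $Q$ is a bounded Lipschitz domain, $\Omega$ has perimeter $P$ in $Q$, and $\theta$ is Lipschitz, then there are a rigid motion $R$ and a set $N'\subset Q$ with}
\begin{equation}\label{E:CCF}
|N'|\le C(Q)P,\qquad\int_{Q\setminus N'}|\theta\mathbf 1_\Omega-R|^2\le C(Q)\int_{Q\cap\Omega}|e(\theta)|^2 .
\end{equation}
For our sets $Q$ the constant is uniform in $|q|\le M$. This follows from the substitution $\theta\mapsto T^t\theta\circ T$ with $T(x,z)=(x,z+q\cdot x)$.

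\begin{lemma}\label{L:sag}
For every $M$-triple there is an affine function $\ell$ with
\[
|\{x\in B(x_0,r)\ |\ |s(x)-\ell(x)|>r^{1/2}\}|\le CYr^2 .
\]
\end{lemma}

\begin{proof}
In normalized variables the strains of $r^{-1/2}\theta^j$ converge to $A^{-1}\sigma$. Apply \eqref{E:CCF} and \eqref{E:areaQ} to this field for one large $j$. By Chebyshev's inequality, outside a subset of $Q$ of measure $CY$ the points lie in $\Omega$ and satisfy $|u_3-r^{1/2}R_3|\le\frac12r^{1/2}$. Fubini's theorem and \eqref{E:columns} give the claim with $\ell=-r^{1/2}R_3$.
\end{proof}

\begin{proposition}\label{P:decay}
For every $M\ge1$ there are $\delta\in(0,\frac1{10})$ and $\varepsilon>0$ with the following property. Let $(x_0,r,L)$ be an $M$-triple with
\[
Y=Y(x_0,r,L)\le\varepsilon,\qquad m(Z(x_0,r,L))\le Mr^2 .
\]
Suppose that $|s-\bar s|\le\varepsilon$ on at least half of $B(x_0,r/2)$, for a number $\bar s$ with $|\bar s|\le M$ and $\bar w:=\kappa+2g\bar s\ge1/M$. Then there is an affine function $L'$ with $|L'-L|\le CrY^{1/2}$ on $B(x_0,r)$ and
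\[
Y(x_0,\delta r,L')\le\tfrac12Y,\qquad m(Z(x_0,\delta r,L'))\le Y(\delta r)^2 .
\]
\end{proposition}

\begin{proof}
The number $\delta=\delta(M)$ is specified in Step~6. It suffices to consider a sequence of triples satisfying the hypotheses with $\varepsilon\to0$, and to prove the conclusion along a subsequence. We suppress the index, use $o(\cdot)$ along this sequence, and normalize. Note that $r^{1/2}\le Y^2$.

\medskip\noindent\emph{Step 1: a good box.}
Let $W_t=\{|x|<t,\ z>q\cdot x-t\}$. These are the sublevel sets of the Lipschitz function $\max(|x|,q\cdot x-z)$. Test \eqref{E:local} with $\theta$ times cut-offs of this function, and use the coarea formula. For almost every $t\in(\frac12,1)$ we get $\mu(\partial W_t)=0$ and
\begin{equation}\label{E:old}
\int_{W_t}\sigma:e(\theta)=\int_{\partial W_t}\sigma n\cdot\theta\,d\Hs^2-r^{1/2}\int_{W_t}\theta_3\,d\nu .
\end{equation}
This holds first for a countable dense set of smooth $\theta$, and then for all Lipschitz $\theta$. For almost every $t$ we also have $\sigma=0$ almost everywhere on $\partial W_t\cap\{z>\varphi\}$, and both traces of $\varphi$ on $\partial B_t$ equal its restriction. By slicing we can choose such a $t$ with
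\begin{equation}\label{E:slice}
\int_{\partial W_t}|\sigma|^2\,d\Hs^2+\int_{\partial B_t}v^2\,d\Hs^1+\int_{\partial B_t}E\big(D(v|_{\partial B_t})\big)\le CY .
\end{equation}
In particular $|v|\le CY^{1/2}$ on the circle $\partial B_t$.

Write $W=W_t$ and $\zeta=q\cdot x-t$. From now on $v$ denotes $\max(v,-t)$. This changes nothing on the circle and increases none of the integrals in $Y$.

\medskip\noindent\emph{Step 2: the new upper face.}
Lemma~\ref{L:majorant} in the appendix gives a smooth function $v^\sharp\ge v$ on $\partial B_t$ with
\begin{equation}\label{E:sharp}
\int_{\partial B_t}(v^\sharp-v)\le CY^{5/4},\qquad\|v^\sharp\|^2_{W^{1,2}}\le CY,\qquad\|v^\sharp\|_{C^{1,1/12}}\le CY^{1/16}.
\end{equation}
Let $S=\nabla^2\Phi(q)$. Let $h$ solve $-\dv(S\nabla h)=\beta$ in $B_t$ with $h=v^\sharp$ on $\partial B_t$, where the constant $\beta$ is determined by
\begin{equation}\label{E:mean}
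\int_{B_t}(h-v)\dx=0 .
\end{equation}
Then $|\beta|\le CY^{1/2}$, and standard estimates give
\begin{equation}\label{E:h}
\|h\|_{C^1(\overline{B_t})}\le CY^{1/16},\qquad\|\nabla h\|_{L^2(B_t)}+\|h\|_{C^2(B_{1/4})}\le CY^{1/2}.
\end{equation}
Set $\varphi'=q\cdot x+h$ in $B_t$ and $\varphi'=\varphi$ elsewhere. Since we have an $M$-triple, $b\le\varphi'\le c$. The Lipschitz domain
\[
G=\{|x|<t,\ \zeta<z<\varphi'\}
\]
is the part of the new roof in $W$. Because $v^\sharp\ge v$, the traction $\sigma n$ in \eqref{E:old} is carried by $\partial G$.

We compare areas. Up to a measure of mass $O(Y^2)$, by \eqref{E:pits}, the projection of $\Ar_\varphi|_W$ is $\alpha=\Phi(q+Dv)|_{B_t}$. The projection of $\Ar_{\varphi'}|_{\overline W}$ is
\[
\alpha'=\Phi(q+\nabla h)\dx|_{B_t}+(v^\sharp-v)\Hs^1|_{\partial B_t}.
\]
Let $\ell$ be affine with $|\ell|\le1$ on $B_1$. Integration by parts, \eqref{E:sharp} and \eqref{E:mean} give
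\begin{equation}\label{E:linear}
\int_{B_t}\ell\,D(v-h)=O(Y^{5/4}),\qquad\int_{B_t}S\nabla h\cdot D(v-h)=O(Y^{5/4}).
\end{equation}
Expanding $\Phi$ at $q$ and using \eqref{E:convex}, we find
\begin{equation}\label{E:moments}
\int\ell\,d(\alpha-\alpha')=O(Y).
\end{equation}
Without \eqref{E:mean} these moments would only be $O(Y^{1/2})$, which would be too large in Step~4.

Next, $\nabla\Phi(q+\nabla h)=\nabla\Phi(q)+S\nabla h+O(|\nabla h|^2)$. By \eqref{E:E} and \eqref{E:h},
\[
\int_{B_t}|\nabla h|^2\,d|D(v-h)|\le C\|\nabla h\|_\infty^2Y+C\|\nabla h\|_\infty\|\nabla h\|_{L^2}Y^{1/2}=o(Y).
\]
Apply \eqref{E:convex} with $p'=q+\nabla h$ and use \eqref{E:linear}. The saving in area, $\Delta=(\alpha-\alpha')(\overline{B_t})$, then satisfies
\begin{equation}\label{E:areagain}
\Delta\ge C^{-1}\int_{B_t}E(D(v-h))-o(Y).
\end{equation}

\medskip\noindent\emph{Step 3: the new load and stress.}
We discard a fraction $\vartheta\in(0,1)$ of the ballast in $W$, to be fixed in Step~4. Choose a disc of radius $Y$ in $B_t$ whose centre lies within distance $Y$ of the plan barycentre of $m|_W$. Let $m'$ have mass $(1-\vartheta)m(W)$ and lie on the graph of $\varphi'$, with constant plan density over this disc. Put
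\[
\mu'=\mu|_{K\setminus W}+\Ar_{\varphi'}|_{\overline W}+m' .
\]
Then $\mu'\ge\Ar_{\varphi'}$. The load on the walls of pits below $W$ remains in place as ballast.

These pits, $F=\{x\in B_t,\ \varphi<z<\zeta\}$, are now filled with material. We hang it from the bottom of $G$ by the stress
\[
\tau_F=r^{3/2}\rho_0\,(z-\varphi)\,\mathbf 1_F\,\ez\otimes\ez .
\]
If $\nu_F$ is the measure with plan density $r\rho_0(\zeta-\varphi)_+$ on the bottom of $G$, then
\[
\int\tau_F:e(\theta)=r^{1/2}\int\theta_3\,d\nu_F-r^{3/2}\rho_0\int_F\theta_3 .
\]
The depth of $F$ is at most $C/r$, so $\nu_F$ has bounded density. By \eqref{E:pits}, its mass, the energy of $\tau_F$ and $r|F|$ are all $O(Y^2)$.

The new load on $\overline G$ is
\[
\nu'=g\big(\Ar_{\varphi'}|_{\overline W}+m'\big)+r\rho_0\mathbf 1_G\dx\,dz+\nu_F .
\]
By \eqref{E:mean} we have $|G|=|\Omega\cap W|$. Together with \eqref{E:moments} this gives, for $\ell$ as before,
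\begin{equation}\label{E:imbalance}
\begin{aligned}
\int\ell(x)\,d(\nu|_W-\nu')&=O\big(Y+\vartheta m(W)\big),\\
\int d(\nu|_W-\nu')&=g\big(\Delta+\vartheta m(W)\big)+O(Y^2).
\end{aligned}
\end{equation}
The set $S_0=\{x\in B_{1/2}\setminus N\ |\ |s-\bar s|\le\varepsilon\}$ fills at least a third of $B_{1/2}$. By \eqref{E:affine} there is a function $p$, affine on $S_0$ and zero elsewhere, with
\begin{equation}\label{E:p}
\int\ell p\dx=\int\ell\,d(\nu|_W-\nu')\ \text{ for all affine }\ell,\qquad\|p\|_\infty\le C\big(Y+\vartheta m(W)\big).
\end{equation}
Let $\sigma'=Ae(u')$ solve the traction problem
\begin{equation}\label{E:new}
\int_G\sigma':e(\theta)=\int_{\partial W}\sigma n\cdot\theta\,d\Hs^2-r^{1/2}\int\theta_3\,d\nu'-r^{1/2}\int p\,\theta_3(x,\zeta)\dx
\end{equation}
for all $\theta\in W^{1,2}(G)^3$. It is solvable because, by \eqref{E:old} and \eqref{E:p}, the right side vanishes on rigid motions.

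Let $\tau$ be given by Lemma~\ref{L:transfer} for $p$ and $\zeta$. It vanishes in $W\cup F$. Subtract \eqref{E:old} from the equilibrium equation, and add \eqref{E:new} and the identities for $\tau$ and $\tau_F$. We see that
\[
\sigma\mathbf 1_{\R^3\setminus W}+\tau+\tau_F+\sigma'\mathbf 1_G
\]
is an admissible stress for $(\varphi',\mu')$.

\medskip\noindent\emph{Step 4: the surface tension.}
Let $X=\int_WA^{-1}\sigma:\sigma-\int_GA^{-1}\sigma':\sigma'$. Optimality and Lemma~\ref{L:transfer} give
\[
X+\kappa\big(\Delta+\vartheta m(W)\big)\le2\int p\,u_3(x,\zeta)\dx+C\|p\|_\infty^2+CY^2 .
\]
By \eqref{E:columns}, $u_3(x,\zeta)=-\bar s+o(1)$ uniformly on $S_0$. Using \eqref{E:imbalance}, \eqref{E:p} and $m(W)\le M$, we obtain
\[
X+\bar w\big(\Delta+\vartheta m(W)\big)\le o(Y)+\big(o(1)+C\vartheta\big)\vartheta m(W).
\]
The constant does not depend on $\vartheta$. Fix $\vartheta$ with $C\vartheta\le1/(4M)$. Then
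\begin{equation}\label{E:main}
X+\bar w\Delta+\frac{\vartheta}{2M}\,m(W)\le o(Y).
\end{equation}

\medskip\noindent\emph{Step 5: the elastic term.}
Along a subsequence, $q\to q_\infty$ and $t\to t_\infty$. Let
\[
G_\infty=\{|x|<t_\infty,\ -t_\infty<z-q_\infty\cdot x<0\}.
\]
Map $G_\infty$ onto $G$ by a dilation in $x$ and an affine map on each vertical segment. By \eqref{E:h} these diffeomorphisms tend to the identity in $C^1$.

For a further subsequence, $\Sigma=Y^{-1/2}\sigma\mathbf 1_W$ converges weakly in $L^2(\R^3)$ to some $\Sigma_\infty$. It vanishes outside $G_\infty$, since $|(\Omega\cap W)\setminus G_\infty|\to0$. By \eqref{E:slice} we may also assume that the pull-backs of the tractions $Y^{-1/2}\sigma n$ converge weakly in $L^2(\partial G_\infty)$ to some $T$, which vanishes on the top face. As $\nu(W)\le C$, equation \eqref{E:old} yields
\begin{equation}\label{E:limit}
\int_{G_\infty}\Sigma_\infty:e(\theta)=\int_{\partial G_\infty}T\cdot\theta\,d\Hs^2
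\end{equation}
for smooth compactly supported $\theta$, and hence for all $\theta\in W^{1,2}(G_\infty)^3$. Let $\Sigma_*=Ae(u_*)$ be the elastic stress in $G_\infty$ with traction $T$, extended by zero.

Divide \eqref{E:new} by $Y^{1/2}$ and pull it back to $G_\infty$. The first term on the right converges to $T$ in the norm of the dual of $W^{1,2}$, because the trace operator is compact. The surface and volume densities of $\nu'$ and $p$ have $L^2$ norm at most $C/Y$. So the other terms have dual norm $O(r^{1/2}Y^{-3/2})=o(1)$. The bilinear forms converge in operator norm, and by Korn's inequality they are uniformly coercive on a fixed complement of the rigid motions. The solutions in this complement therefore converge strongly, and
\[
\frac1Y\int_GA^{-1}\sigma':\sigma'\to\int A^{-1}\Sigma_*:\Sigma_*=\int A^{-1}\Sigma_*:\Sigma_\infty .
\]
The last equality is \eqref{E:limit} with $\theta=u_*$. It follows that $\|\Sigma_*\|_{L^2}\le C$ and
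\[
\frac XY=\int A^{-1}(\Sigma-\Sigma_*):(\Sigma-\Sigma_*)+o(1).
\]
Insert this and \eqref{E:areagain} in \eqref{E:main}. We conclude that
\begin{equation}\label{E:close}
\int_W|\sigma-Y^{1/2}\Sigma_*|^2+\int_{B_t}E(D(v-h))+m(W)=o(Y).
\end{equation}

\medskip\noindent\emph{Step 6: conclusion.}
Let $\ell$ be the affine function with gradient $\nabla h(0)$ and with the same mean as $v$ on $B_\delta$. Put $L'=L+\ell$. Then $|\ell|\le C\delta^{-1}Y^{1/2}$ on $B_1$. By \eqref{E:E}, \eqref{E:h}, \eqref{E:close} and the Sobolev--Poincar\'e inequality,
\[
\frac1{\delta^4}\int_{B_\delta}(v-\ell)^2\dx+\frac1{\delta^2}\int_{B_\delta}E(D(v-\ell))\le C\delta^2Y+o(Y).
\]
The same bound holds for $\max(\varphi-L',-\delta)$, which equals $\max(v-\ell,-\delta)$ on $B_\delta$.

The field $u_*$ solves the homogeneous elasticity system with zero traction on the flat top face. It is smooth up to that face, and $|\Sigma_*|\le C$ on $\{|x|<\frac14,\ z>q_\infty\cdot x-\frac14\}$. The set $Z'=Z(0,\delta,L')$ is eventually contained in $W_{2\delta}$. So \eqref{E:close} gives
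\[
\frac1{\delta^2}\int_{Z'}|\sigma|^2\le C\delta Y+o(Y),\qquad m(Z')=o(Y).
\]
Altogether the new excess is at most $(\delta^{1/4}+C\delta+o(1))Y$, with $C$ independent of $\delta$ and of the sequence. Any $\delta<\frac1{10}$ with $\delta^{1/4}+C\delta\le\frac14$ has the required property.
\end{proof}

\begin{remark}
The dimension and the absence of overhangs enter mainly through the majorant $v^\sharp$. With overhangs, arbitrarily thin bars could cross $\partial W$ far above the surface. They would be almost invisible to the excess, yet their forces would not act on $\partial G$.
\end{remark}

\section{Smoothness of optimal roofs}\label{S:proof}

\begin{proof}[Proof of Theorem~\ref{Th:reg}]
\emph{Step 1: typical points.}
Set
\[
e_0(x)=\int_{\R}|\sigma|^2\,dz,\qquad e_j(x)=\int_{\varphi(x)-1/j}^{\varphi(x)}|\sigma|^2\,dz\quad(j\ge1).
\]
By differentiation of measures and~\cite[Theorem~3.83]{AFP}, almost every $x_*\in\omega$ has the following properties.
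\begin{enumerate}
\item[(a)] It is a Lebesgue point of $s$ and of every $e_j$, and $e_j(x_*)\to0$.
\item[(b)] The ratio $r^{-2}m(B(x_*,2r)\times\R)$ stays bounded as $r\to0$.
\item[(c)] There is an affine function $L_*$ with $L_*(x_*)=\varphi(x_*)$ and
\[
|D(\varphi-L_*)|(B(x_*,r))=o(r^2),\qquad\int_{B(x_*,r)}|\varphi-L_*|\dx=o(r^3).
\]
\end{enumerate}
We claim that $Y(x_0,r,L_*)\to0$ as $r\to0$, uniformly for $x_0\in B(x_*,r)$. For the terms containing $v$ this follows from (c) and the Sobolev--Poincar\'e inequality. The stress term is at most
\[
\frac1{r^2}\int_{B(x_*,2r)}e_j\dx+\frac1{r^2}\int_{B(x_*,2r)\cap\{\varphi>L_*-r+1/j\}}e_0\dx .
\]
This tends to $4\pi e_j(x_*)$, and $j$ is arbitrary.

Fix such a point with $b<\varphi<c$ at $x_*$ and $\bar w:=w(x_*)>0$. It suffices to prove (i)--(iii), and the inequalities $b<\varphi<c$ and $w>0$, in a neighbourhood of $x_*$. The union of these neighbourhoods is then $\omega_{\mathrm{reg}}$.

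\medskip\noindent\emph{Step 2: iteration.}
Let $\bar s=s(x_*)$. Choose $M$ so large that $|\bar s|\le M$, $\bar w\ge1/M$, $|\nabla L_*|\le M/2$, the ratio in (b) is eventually at most $M$, and $b+2/M\le\varphi\le c-2/M$ at $x_*$. Let $\delta$ and $\varepsilon$ be given by Proposition~\ref{P:decay}.

For small $r$ and every $x_0\in B(x_*,r)$ we apply the proposition successively at the radii $r_k=\delta^kr$, starting from $L_0=L_*$. Write $Y_k$ and $Z_k$ for the excesses and the sets obtained. As long as the proposition applies,
\begin{equation}\label{E:iter}
Y_{k+1}\le2^{-k-1}Y_0,\quad m(Z_{k+1})\le Y_kr_{k+1}^2,\quad\sup_{B(x_0,r_k)}|L_{k+1}-L_k|\le Cr_kY_k^{1/2}.
\end{equation}
Summing the last bound shows that, for small $r$, all the triples are $M$-triples. Only the hypothesis on $s$ remains to be checked.

Let $\ell_k$ be given by Lemma~\ref{L:sag} at step $k$. By (a) and \eqref{E:affine}, $\sup_{B(x_0,r)}|\ell_0-\bar s|\to0$ as $r\to0$, uniformly in $x_0$. If $Y_0$ is small, then $|\ell_{k+1}-\ell_k|\le2r_k^{1/2}$ on half of $B(x_0,r_{k+1})$. By \eqref{E:affine} the difference is at most $Cr_k^{1/2}$ on the whole disc. Hence
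\[
\sup_{B(x_0,r_k)}|\ell_k-\bar s|\le\sup_{B(x_0,r)}|\ell_0-\bar s|+Cr^{1/2}\le\varepsilon/2 .
\]
By Lemma~\ref{L:sag} the hypothesis on $s$ holds at every step. We now fix $r$, so that \eqref{E:iter} holds for all $k$ and all $x_0\in B(x_*,r)$.

Write $L_{x_0,k}$ for $L_k$ and let $\tilde\varphi(x_0)=\lim_kL_{x_0,k}(x_0)$. By Chebyshev's inequality, $|\varphi-L_{x_0,k}|\le Cr_kY_k^{1/2}$ on nine tenths of $B(x_0,r_k)$. So $\tilde\varphi=\varphi$ at Lebesgue points. If $|x_0-x_1|\le r_k$, the same bound and \eqref{E:affine} give $|L_{x_0,k}-L_{x_1,k}|\le Cr_k2^{-k/2}$ on $B(x_0,r_k)$. With \eqref{E:iter} we obtain
\[
|\tilde\varphi-L_{x_0,k}|\le Cr_k2^{-k/2}\quad\text{on }B(x_0,r_k)\cap B(x_*,r).
\]
Thus $\varphi=\tilde\varphi$ is of class $C^{1,\gamma}$ near $x_*$, where $\delta^\gamma=2^{-1/2}$. In particular $b<\varphi<c$ there.

Over a smaller disc $B'$ centred at $x_*$, the set $\{z\ge\varphi\}$ is covered by $O(r_k^{-2})$ of the sets $Z_k$. By \eqref{E:iter} it carries no ballast.

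\medskip\noindent\emph{Step 3: the displacement at the surface.}
From now on constants may depend on $x_*$ and on the design. The Lipschitz domain $U=\{x\in B',\ a<z<\varphi\}$ overlaps $D_0$. By Korn's inequality in $D_0$ and in $U$,
\begin{equation}\label{E:KornU}
\|\theta\|_{W^{1,2}(U)}\le C\|e(\theta)\|_{L^2(\Omega)},\qquad\theta\in\mathcal T.
\end{equation}
So $\theta^j\to u$ in $W^{1,2}(U)^3$, we have $\sigma=Ae(u)$ in $U$, and the trace of $u_3$ on the graph is $-s$.

Let $P=(x_0,\varphi(x_0))$ be close to $P_*=(x_*,\varphi(x_*))$. For large $k$ the sets $U_k=Z_k\cap\Omega$ are nested and, after rescaling, uniformly Lipschitz. Also $\int_{U_k}|\sigma|^2\le r_k^2$. Korn's inequality gives rigid motions $R_k$ with $\int_{U_k}|u-R_k|^2\le Cr_k|U_k|$. Then $|R_k-R_{k+1}|\le Cr_k^{1/2}$ on $U_k$. Hence $|\nabla R_k|\le Cr_k^{-1/2}$, and $R_k(P)$ converges to a vector $u^*(P)$ with
\begin{equation}\label{E:trace}
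\frac1{|U_k|}\int_{U_k}|u-u^*(P)|^2\le Cr_k,
\end{equation}
uniformly in $P$. Comparing overlapping sets shows that $u^*$ is continuous. It is the trace of $u$. So $w$ is continuous and positive near $x_*$, and $\kappa-2gu_3^*(P_*)=\bar w$.

\medskip\noindent\emph{Step 4: no ballast is buried near the surface.}
If $g=0$, then $m=0$ by optimality. Let $g>0$. Inside $U$ and near $P_*$ we have
\begin{equation}\label{E:interior}
\dv Ae(u)=(\rho_0+gm)\ez .
\end{equation}
Thus $m$ is a positive measure in $W^{-1,2}_{\mathrm{loc}}$ there. It does not charge sets of zero capacity, and $\theta^j\to u$ in $L^1_{\mathrm{loc}}(m)$ for the precise representative of $u$, see~\cite{AH}.

Let $H$ be a Borel set compactly contained in this region. By \eqref{E:KornU}, the functional $\int_H\theta_3\,dm$ is represented by a stress $\tau$ in $\Omega$. Compare with the design $(\varphi,\mu-tm|_H,\sigma+tg\tau)$ and let $t\downarrow0$. This gives $\int_H(2gu_3-\kappa)\,dm\ge0$. Hence
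\begin{equation}\label{E:contact}
\kappa-2gu_3\le0\qquad m\text{-almost everywhere in this region.}
\end{equation}

For a ball $\mathbb B$ of radius $\varrho$ in the region, let $\bar u$ be the mean of $u$ and $I(\varrho)$ the root mean square of $|u-\bar u|$. Suppose that $\kappa-2g\bar u_3\ge\bar w/2$. Test \eqref{E:interior} with $\chi^2(u-\bar u)$, where $\chi$ is a cut-off equal to one on $\frac12\mathbb B$. By \eqref{E:contact} and Young's inequality,
\[
\frac{\bar w}4\,m(\tfrac12\mathbb B)\le g\int\chi^2(u_3-\bar u_3)\,dm\le C\big(\varrho I(\varrho)^2+\varrho^5\big).
\]
The fundamental solution of the system is homogeneous of degree $-1$. So the potential of the load in $\frac12\mathbb B$ has root mean square at most $C(I(\varrho)^2+\varrho^2)$ on $\mathbb B$. Subtracting it from $u$ leaves a solution of the homogeneous system in $\frac12\mathbb B$. Interior estimates give, for concentric balls and $0<\eta<\frac14$,
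\[
I(\eta\varrho)\le C\eta I(\varrho)+C(\eta)\big(I(\varrho)^2+\varrho^2\big).
\]
Fix $\eta$ with $C\eta\le\frac14$. Suppose that $I(\varrho)+\varrho$ is small and $\kappa-2g\bar u_3\ge3\bar w/4$. By induction, $I+\varrho$ is halved at each step, and the means move in total by at most $C(I(\varrho)+\varrho)$. So $\kappa-2g\bar u_3\ge\bar w/2$ at all radii $\eta^k\varrho$.

By \eqref{E:trace} the starting conditions hold at every point of $U$ close enough to $P_*$, with $\varrho$ equal to half its distance from the graph. Thus $\kappa-2gu_3\ge\bar w/2$ outside a set of zero capacity in $U$ near $P_*$. By \eqref{E:contact} and Step~2, $m=0$ in a neighbourhood of $P_*$.

\medskip\noindent\emph{Step 5: the optimality condition and higher regularity.}
Near $P_*$ the field $u$ is now a weak solution of the traction problem in \eqref{E:system}, in a $C^{1,\gamma}$ domain. Flattening the boundary gives a system in divergence form with $C^{0,\gamma}$ coefficients. Its frozen versions are coercive by Korn's inequality. By Schauder theory, $u$ is $C^{1,\gamma}$ up to the graph.

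Let $\xi(x)$ be smooth and supported near $x_*$. Put $\psi=\xi(x)\chi(z)$, where the cut-off $\chi$ equals one near the graph and $\psi$ is supported where $m=0$. The map $\Psi_t=\mathrm{id}+t\psi\ez$ takes the roof $\varphi$ to the roof $\varphi+t\xi$, which we load with $m+\Ar_{\varphi+t\xi}$. Substitute $\theta\circ\Psi_t^{-1}$ in \eqref{E:compl}. The quadratic form and the linear functional change by terms that are smooth in $t$ and bounded in the energy norm, by \eqref{E:KornU}. So the compliance is differentiable at $t=0$, and its derivative is obtained by evaluating the derivatives of these terms at $u$. Optimality gives
\begin{gather*}
\int_\Omega V\cdot\nabla\psi+\int w\,\nabla\Phi(\nabla\varphi)\cdot\nabla\xi\dx=0,\\
V=\big(\Lambda-2\rho_0u_3-\sigma:e(u)\big)\ez+2\sigma\,\partial_zu .
\end{gather*}
The field $V$ is continuous up to the graph. It is divergence free inside, because $\dv\sigma=\rho_0\ez$. The divergence theorem and $\sigma n=-g\ez$ turn the last identity into the weak form of \eqref{E:EL}.

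Suppose $\varphi\in C^{k,\gamma}$ near $x_*$, with $k\ge1$. Then $u$ is $C^{k,\gamma}$ up to the graph, by the above for $k=1$ and by~\cite{ADN} for $k\ge2$. So $w\in C^{k,\gamma}$, and the right side of \eqref{E:EL} is in $C^{k-1,\gamma}$. Since $w>0$, the mean curvature of the graph is in $C^{k-1,\gamma}$, and hence $\varphi\in C^{k+1,\gamma}$. Induction proves (i)--(iii).
\end{proof}

\appendix
\section{A smooth majorant on a circle}\label{App}

\begin{lemma}\label{L:majorant}
Let $t\in[\frac12,1]$ and $0<Y\le\frac1{100}$. Let $v\in BV(\partial B_t)$ satisfy $\int v^2+\int E(Dv)\le C_0Y$. Then there is a smooth function $v^\sharp\ge v$ satisfying \eqref{E:sharp}, with $C$ depending only on $C_0$.
\end{lemma}

\begin{proof}
Let $\eta=Y^{3/4}$. For a point $\xi$ of the circle, let $d(\xi)$ and $e(\xi)$ be the masses of $|Dv|$ and $E(Dv)$ on the arc of radius $2\eta$ around $\xi$. We have $e\le C_0Y\le C_0\eta$. So \eqref{E:E} and the Cauchy--Schwarz inequality give $d^2\le C\eta e$. Since $\int e\le C\eta Y$, it follows that
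\[
d\le C\eta Y^{1/8},\qquad\int d^2\le C\eta^2Y .
\]
Let $v^+(\xi)$ be the essential supremum of $v$ on the arc of radius $\eta$ around $\xi$. Let $v^\sharp$ be the convolution of $v^+$ with a standard mollifier supported in $(-\eta,\eta)$. Then $v^\sharp\ge v$ almost everywhere. On the arc of radius $\eta$ around $\xi$ we have $|v^+-v(\xi)|\le d(\xi)$, and therefore
\[
(v^\sharp-v)+\eta|(v^\sharp)'|+\eta^2|(v^\sharp)''|\le Cd .
\]
This gives the first two bounds in \eqref{E:sharp}. It also gives $|(v^\sharp)'|\le CY^{1/8}$ and $|(v^\sharp)''|\le CY^{1/8}/\eta$. By interpolation, the $C^{0,1/12}$ seminorm of $(v^\sharp)'$ is at most $CY^{1/8}\eta^{-1/12}=CY^{1/16}$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AH} D.~R. Adams and L.~I. Hedberg, \emph{Function Spaces and Potential Theory}, Springer, 1996.
\bibitem{ADN} S.~Agmon, A.~Douglis and L.~Nirenberg, \emph{Estimates near the boundary for solutions of elliptic partial differential equations satisfying general boundary conditions II}, Comm. Pure Appl. Math., 17 (1964), pp.~35--92.
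\bibitem{AB} L.~Ambrosio and G.~Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations, 1 (1993), pp.~55--69.
\bibitem{AFP} L.~Ambrosio, N.~Fusco and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}, Oxford University Press, 2000.
\bibitem{AG} G.~Anzellotti and M.~Giaquinta, \emph{Convex functionals and partial regularity}, Arch. Ration. Mech. Anal., 102 (1988), pp.~243--272.
\bibitem{AR} A.~Arroyo-Rabasa, \emph{Regularity for free interface variational problems in a general class of gradients}, Calc. Var. Partial Differential Equations, 55 (2016).
\bibitem{BC} B.~Bourdin and A.~Chambolle, \emph{Design-dependent loads in topology optimization}, ESAIM Control Optim. Calc. Var., 9 (2003), pp.~19--48.
\bibitem{CCS} F.~Cagnetti, A.~Chambolle and L.~Scardia, \emph{Korn and Poincar\'e-Korn inequalities for functions with a small jump set}, Math. Ann., 383 (2022), pp.~1179--1216.
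\bibitem{CCF} A.~Chambolle, S.~Conti and G.~Francfort, \emph{Korn-Poincar\'e inequalities for functions with a small jump set}, Indiana Univ. Math. J., 65 (2016), pp.~1373--1399.
\bibitem{CL} A.~Chambolle and C.~J. Larsen, \emph{$C^\infty$ regularity of the free boundary for a two-dimensional optimal compliance problem}, Calc. Var. Partial Differential Equations, 18 (2003), pp.~77--94.
\bibitem{Chenais} D.~Chenais, \emph{On the existence of a solution in a domain identification problem}, J. Math. Anal. Appl., 52 (1975), pp.~189--219.
\bibitem{CO} K.-T. Cheng and N.~Olhoff, \emph{An investigation concerning optimal design of solid elastic plates}, Internat. J. Solids Structures, 17 (1981), pp.~305--323.
\bibitem{CF} V.~Crismale and M.~Friedrich, \emph{Equilibrium configurations for epitaxially strained films and material voids in three-dimensional linear elasticity}, Arch. Ration. Mech. Anal., 237 (2020), pp.~1041--1098.
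\bibitem{FFLM} I.~Fonseca, N.~Fusco, G.~Leoni and M.~Morini, \emph{Equilibrium configurations of epitaxially strained crystalline films: existence and regularity results}, Arch. Ration. Mech. Anal., 186 (2007), pp.~477--537.
\bibitem{FJ} N.~Fusco and V.~Julin, \emph{On the regularity of critical and minimal sets of a free interface problem}, Interfaces Free Bound., 17 (2015), pp.~117--142.
\bibitem{Giusti} E.~Giusti, \emph{Minimal Surfaces and Functions of Bounded Variation}, Birkh\"auser, 1984.
\bibitem{GK} F.~Gmeineder and J.~Kristensen, \emph{Partial regularity for BV minimizers}, Arch. Ration. Mech. Anal., 232 (2019), pp.~1429--1473.
\bibitem{HMRRT} M.~Hinz, F.~Magoul\`es, A.~Rozanova-Pierrat, M.~Rynkovskaya and A.~Teplyaev, \emph{On the existence of optimal shapes in architecture}, arXiv:2010.01832 (2020).
\bibitem{Lin} F.-H. Lin, \emph{Variational problems with free interfaces}, Calc. Var. Partial Differential Equations, 1 (1993), pp.~149--168.
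\end{thebibliography}
\end{document}
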